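# On Condition $(S_+)$ and the Hadamard Well-Posedness of Uniquely Solvable Generalized Mixed Variational Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be an everywhere defined operator from a Banach space to its dual. Suppose that $F$ is either maximal monotone, or norm continuous and bounded on bounded sets. We prove that unique solvability implies Hadamard well-posedness for all mixed variational inequalities governed by $F$ on weakly compact convex sets if and only if $F$ satisfies Browder's condition $(S_+)$. For maximal monotone $F$ on a reflexive space, the same holds for all closed convex sets, without coercivity. For nonmonotone $F$, the characterization fails if norm continuity is weakened to demicontinuity.

## 1. Introduction

Tykhonov [1] and Levitin and Polyak [2] called a minimization problem well-posed when its approximate solutions converge to a unique exact solution. Well-posedness in the sense of Hadamard asks instead for continuous dependence on the data. Lucchetti and Patrone compared the two approaches for convex functions [3] and studied well-posed variational inequalities, in particular those with linear operators [4, 5].

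The theory now covers mixed and generalized mixed variational inequalities [6–8] and variational-hemivariational inequalities [9]. Its usual necessary and sufficient conditions concern the diameters of the sets of approximate solutions. Convergence results that start from unique solvability typically assume strong monotonicity, as in [10], or monotonicity and finite dimension, as in [11].

In 2021, extending work of Li and Xia [12], Ceng et al. [13] introduced Hadamard well-posedness for the generalized mixed variational inequality $\mathrm{GMVI}(F,\phi,K)$. Their Theorem 4 states that, in a reflexive space, it is equivalent to unique solvability. There $K$ is closed and convex, $\phi$ is convex and uniformly continuous, and $F$ is monotone, compact-valued and $\mathcal H$-hemicontinuous. The proof extracts norm convergent subsequences from bounded sequences, and in infinite dimensions the statement needs a further hypothesis (Example 1).

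In this paper we identify that hypothesis exactly: it is Browder's condition $(S_+)$ [14]. Our characterization (Theorem 3) holds in every Banach space for weakly compact convex $K$ and lower semicontinuous convex $\phi$. It applies to all everywhere defined maximal monotone operators, for which $K$ need only be boundedly weakly compact. It also applies to all continuous operators that are bounded on bounded sets, with no monotonicity assumption.

The use of $(S_+)$ to pass from weak to strong convergence is classical, as is the convergence of data that we employ [15]. Our main contribution is the converse, which to our knowledge is new. From any failure of $(S_+)$ we construct an unstable problem with a linear $\phi$ and *exactly one* solution. Without monotonicity, the difficulty is to exclude all other solutions. We do so by a selection argument modeled on the ordering principle of Brezis and Browder [16].

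## 2. Preliminaries

Throughout, $X$ is a real Banach space and $F:X\to2^{X^*}$ has nonempty values. We write $\rightharpoonup$ for weak convergence, $B(x,r)$ for a closed ball, and $\mathcal H$ for the Hausdorff distance. We consider two alternative hypotheses:

- **(M)** $F$ is maximal monotone.
- **(C)** $F$ is bounded on bounded sets, and whenever $x_n\to x$ and $u_n\in F(x_n)$, a subsequence of $\{u_n\}$ converges in norm to an element of $F(x)$.

For single-valued $F$, the second part of (C) is norm continuity.

*Remark 1.* The operators in [13, Theorem 4] satisfy (M). They are monotone, and $\mathcal H(F(x+th),F(x))\to0$ as $t\downarrow0$. Let $(x,w)$ be monotonically related to the graph of $F$, and let $v\in F(x)$. Choose $v_t\in F(x+th)$ with $v_t\to v$. Then $\langle v_t-w,h\rangle\ge0$, so $\langle v-w,h\rangle\ge 0$ for all $h$, and $v=w$. Thus $F$ is maximal monotone, and in fact single-valued.

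We call $(\phi,K)$ a *convex pair* if $\phi:X\to\mathbf R\cup\{+\infty\}$ is convex and lower semicontinuous, $K$ is closed and convex, and $K\cap\operatorname{dom}\phi\neq\emptyset$. The pair is *admissible* if, in addition, the bounded subsets of $K$ are relatively weakly compact. In a reflexive space every convex pair is admissible. We put $\psi=\phi$ on $K$ and $\psi=+\infty$ elsewhere, and define $\psi_n$ from $(\phi_n,K_n)$ in the same way.

The problem $\mathrm{GMVI}(F,\phi,K)$ is to find $x\in\operatorname{dom}\psi$ such that, for some $u\in F(x)$,
$$\langle u,x-y\rangle+\phi(x)-\phi(y)\le0,\quad\forall y\in K.\tag{1}$$
Its solution set is denoted by $S(F,\phi,K)$.

*Definition 1* (see [14]). $F$ satisfies $(S_+)$ if the conditions $x_n\rightharpoonup x$, $u_n\in F(x_n)$ and $\limsup\langle u_n,x_n-x\rangle\le0$ imply $x_n\to x$.

*Definition 2* (see [13]). $\mathrm{GMVI}(F,\phi,K)$ is *Hadamard well-posed* if it has a unique solution $x^*$ and the following holds. Let $\lambda_n\to0$, let $\phi_n=\phi+\theta_n$ with $\sup_X|\theta_n|\to0$, and let $K_n\supset K$ be closed sets with $\mathcal H(K_n,K)\to0$. If $x_n\in K_n\cap\operatorname{dom}\phi$ and $u_n\in F(x_n)$ satisfy
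$$\langle u_n,x_n-y\rangle+\lambda_n+\phi_n(x_n)-\phi_n(y)\le0,\quad\forall y\in K_n,$$
then $x_n\to x^*$.

This is [13, Definition 1] with the metric written out. In that metric, a small perturbation of $F$ only adds a constant to the pairing.

*Definition 3* (see [13]). A sequence $\{x_n\}\subset\operatorname{dom}\phi$ is *LP approximating* if $\operatorname{dist}(x_n,K)\to0$ and there are $u_n\in F(x_n)$ and $0\le\epsilon_n\to0$ with
$$\langle u_n,x_n-y\rangle+\phi(x_n)-\phi(y)\le\epsilon_n,\quad\forall y\in K.\tag{2}$$

We shall also perturb the operator itself and drop the requirement $K\subset K_n$.

*Definition 4.* Let $(\phi_n,K_n)$ and $(\phi,K)$ be convex pairs, and let $F_n:X\to2^{X^*}$ have nonempty values. We write $(F_n,\phi_n,K_n)\to(F,\phi,K)$ if:

- (P1) every bounded sequence $x_k\in K_{n_k}$, where $n_1<n_2<\cdots$, has a subsequence along which $x_k\rightharpoonup x$ and $\psi(x)\le\liminf\psi_{n_k}(x_k)$;
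- (P2) for every $y\in\operatorname{dom}\psi$ there are $y_n\to y$ with $\psi_n(y_n)\to\psi(y)$;
- (P3) $\mathcal H(F_n(x),F(x))\to0$ uniformly on bounded sets.

In a reflexive space, (P1) and (P2) say that $\psi_n\to\psi$ in the sense of Mosco [15].

**Lemma 1.** *Let $(\phi,K)$ be a convex pair.*

(i) *$\mathrm{GMVI}(F,\phi,K)$ is Hadamard well-posed if and only if it has a unique solution and every LP approximating sequence converges to that solution.*

(ii) *If $(\phi,K)$ is admissible and $\{x_n\}$ is LP approximating, then $x_n\in S(F,\phi_n,K_n)$ for some $(F,\phi_n,K_n)\to(F,\phi,K)$.*

*Proof.* Part (i) is essentially [13, Theorems 1 and 2]. A sequence as in Definition 2 is LP approximating with $\epsilon_n=|\lambda_n|+2\sup|\theta_n|$. Conversely, given an LP approximating sequence, take $\lambda_n=-\epsilon_n$, $\theta_n=0$ and $K_n=K\cup\{x_n\}$.

For (ii), put
$$K_n=\{y:\operatorname{dist}(y,K)\le\operatorname{dist}(x_n,K)\},\qquad\phi_n(y)=\max\{\phi(y),\ \phi(x_n)+\langle u_n,x_n-y\rangle\}.$$
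Then $x_n\in S(F,\phi_n,K_n)$. By (2), $\phi\le\phi_n\le\phi+\epsilon_n$ on $K$, which gives (P2). A bounded sequence of points of $K_{n_k}$ differs by a null sequence from a bounded sequence in $K$. It therefore has a subsequence converging weakly to a point of $K$. Since $\phi_n\ge\phi$ and $\phi$ is weakly lower semicontinuous, (P1) follows. □

Under (M), $F$ is locally bounded [17], so its values are convex and weak\* compact. The next lemma is classical.

**Lemma 2.** *Let $F$ satisfy (M) and let $(\phi,K)$ be a convex pair. Then $x\in S(F,\phi,K)$ if and only if*
$$\langle v,x-y\rangle+\psi(x)-\psi(y)\le0,\quad\forall y\in\operatorname{dom}\psi,\ v\in F(y).\tag{3}$$
*In particular, $S(F,\phi,K)$ is convex. It is nonempty if $K$ is weakly compact.*

*Proof.* Monotonicity shows that (1) implies (3). Assume (3), fix $y\in\operatorname{dom}\psi$, and take $v_k\in F(x+(y-x)/k)$. By (3) and convexity, $\langle v_k,x-y\rangle+\psi(x)-\psi(y)\le0$. A weak\* cluster point of the bounded sequence $\{v_k\}$ satisfies the same inequality, and it lies in $F(x)$ by maximality. The minimax theorem [18] on $F(x)\times\operatorname{dom}\psi$ now yields a single $u\in F(x)$ that works for all $y$.

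Let $K$ be weakly compact. For $y\in\operatorname{dom}\psi$, let $C(y)$ be the weakly compact set of points $x$ that satisfy the inequality in (3) for all $v\in F(y)$. If $x=\sum s_iy_i$ is a convex combination of points of $\operatorname{dom}\psi$ and $u\in F(x)$, then
$$\sum s_i\,[\langle u,x-y_i\rangle+\psi(x)-\psi(y_i)]\le0.$$
By monotonicity, $x\in C(y_i)$ for some $i$. Fan's KKM lemma [19] gives $\bigcap_yC(y)\ne\emptyset$. □

**Lemma 3.** *Let $h_n\rightharpoonup0$ in $X$.*

(i) *If $\{v_n\}\subset X^*$ is bounded and $\delta>0$, then, after passing to a subsequence and renumbering, $|\langle v_j,h_i\rangle|\le\delta2^{-i}$ for all $i\ne j$. This property passes to further subsequences.*

(ii) *For each $w\in X$, the following set is convex and weakly compact:*
$$\Delta=\Big\{sw+\sum_{i=1}^\infty t_i(w+h_i):\ s,t_i\ge0,\ s+\sum_{i=1}^\infty t_i\le1\Big\}.\tag{4}$$

*Proof.* (i) By diagonalization, assume that $\lim_j\langle v_j,h_i\rangle$ exists for every $i$. It equals $\langle v,h_i\rangle$, where $v$ is a weak\* cluster point of $\{v_j\}$. Choose $n_1<n_2<\cdots$ recursively so that, for all $i<k$,
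$$|\langle v,h_{n_k}\rangle|\le\delta2^{-k-1},\qquad|\langle v_{n_i},h_{n_k}\rangle|\le\delta2^{-k},\qquad|\langle v_{n_k}-v,h_{n_i}\rangle|\le\delta2^{-i-1},$$
the first condition being imposed also for $k=1$. This subsequence has the required property.

(ii) The set $\{(\sigma,t)\in\mathbf R\times\ell^1:t_i\ge0,\ \sum t_i\le\sigma\le1\}$ is convex and weak\* compact. The linear map $(\sigma,t)\mapsto\sigma w+\sum t_ih_i$ sends it onto $\Delta$. This map is weak\*-to-weak continuous, because $(\langle u,h_i\rangle)_i\in c_0$ for every $u\in X^*$. □

## 3. Well-Posedness under Condition $(S_+)$

In this section we show that $(S_+)$ and uniqueness give stability with respect to all three data. Under (C), the argument is the standard one.

**Theorem 1.** *Let $F$ satisfy (C) and $(S_+)$, let $(\phi,K)$ be admissible, and let $S(F,\phi,K)=\{x^*\}$. If $(F_n,\phi_n,K_n)\to(F,\phi,K)$, then every bounded sequence $x_n\in S(F_n,\phi_n,K_n)$ converges to $x^*$. In particular, if $K$ is bounded, then $\mathrm{GMVI}(F,\phi,K)$ is Hadamard well-posed.*

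*Proof.* Every subsequence of $\{x_n\}$ has a further subsequence with $x_n\rightharpoonup x$ and $\psi(x)\le\liminf\psi_n(x_n)$. Let $u_n\in F_n(x_n)$ correspond to $x_n$ as in (1). By (P3) there are $v_n\in F(x_n)$ with $u_n-v_n\to0$, and $\{v_n\}$ is bounded by (C). Testing with the sequences from (P2), we obtain
$$\limsup\,[\langle v_n,x_n-y\rangle+\psi_n(x_n)]\le\psi(y),\quad\forall y\in\operatorname{dom}\psi.\tag{5}$$
Hence $\psi(x)<\infty$. Taking $y=x$ gives $\limsup\langle v_n,x_n-x\rangle\le0$, so $x_n\to x$. By (C), we may assume $v_n\to v\in F(x)$. Then (5) shows that $x$ is a solution, so $x=x^*$. The last assertion follows from Lemma 1. □

For monotone operators no boundedness assumption is needed. As in [6, 13], we cut the segment that joins a distant point to the solution.

**Theorem 2.** *Let $F$ satisfy (M) and $(S_+)$, let $(\phi,K)$ be admissible, and let $S(F,\phi,K)=\{x^*\}$. Suppose that $(F_n,\phi_n,K_n)\to(F,\phi,K)$ and that each $F_n$ satisfies (M). Then:*

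(i) *every sequence $x_n\in S(F_n,\phi_n,K_n)$ converges to $x^*$;*

(ii) *if the pairs $(\phi_n,K_n)$ are admissible, then $S(F_n,\phi_n,K_n)\neq\emptyset$ for all large $n$.*

*In particular, $\mathrm{GMVI}(F,\phi,K)$ is Hadamard well-posed.*

*Proof.* (i) Suppose not. By local boundedness and (P3), after passing to a subsequence there are $r,L>0$ such that $\|x_n-x^*\|\ge2r$ and all $F_n$ are bounded by $L$ on $B(x^*,3r)$. Choose $y_n\to x^*$ as in (P2). We may assume $\|y_n-x^*\|<r$ and $\psi_n(y_n)<\infty$. Put
$$t_n=\frac r{\|x_n-y_n\|}\in(0,1),\qquad z_n=y_n+t_n(x_n-y_n).$$
Let $u_n\in F_n(x_n)$ correspond to $x_n$ as in (1), and take $v_n\in F_n(z_n)$. Monotonicity, the inequality for $x_n$ tested at $y_n$, and convexity give
$$-Lr\le\langle v_n,z_n-y_n\rangle\le\langle u_n,z_n-y_n\rangle\le\psi_n(y_n)-\psi_n(z_n).\tag{6}$$
By (P1) and (6), we may assume $z_n\rightharpoonup z$ and $\psi(z)\le\liminf\psi_n(z_n)<\infty$. All terms in (6) are then bounded.

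For $\|h\|\le r$ and $p\in F_n(y_n+h)$ we have $\langle u_n-p,x_n-y_n-h\rangle\ge0$. Multiplying by $t_n$, we get
$$t_n\langle u_n,h\rangle\le\langle u_n,z_n-y_n\rangle+2Lr.$$
Thus $\{t_nu_n\}$ is bounded.

We claim that $z=x^*$. Fix $y\in\operatorname{dom}\psi$ and $v\in F(y)$. Choose $w_n\to y$ as in (P2), and $p_n\in F_n(y)$ with $p_n\to v$. The convex functions $G_n(x)=\langle p_n,x-y\rangle+\psi_n(x)-\psi(y)$ satisfy
$$G_n(x_n)\le\langle u_n,x_n-y\rangle+\psi_n(x_n)-\psi(y)\le\langle u_n,w_n-y\rangle+\psi_n(w_n)-\psi(y).$$
Hence $\limsup t_nG_n(x_n)\le0$. Also $\lim G_n(y_n)\le0$, by (3) for $x^*$. Convexity gives $\limsup G_n(z_n)\le0$, and therefore $\langle v,z-y\rangle+\psi(z)-\psi(y)\le0$. By Lemma 2, $z=x^*$.

Now (6) yields $\limsup\langle v_n,z_n-x^*\rangle\le0$. By (P3), the same holds with suitable elements of $F(z_n)$ in place of $v_n$. So $z_n\to x^*$ by $(S_+)$, contrary to $\|z_n-y_n\|=r$.

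(ii) Let $B=B(x^*,1)$. A local minimizer of a convex function is a global one. Hence, if we intersect a constraint set with $B$, any solution of the truncated problem that lies in the interior of $B$ also solves the original problem. Since $S(F,\phi,K\cap B)$ is convex and contains $x^*$, it equals $\{x^*\}$.

After finitely many indices are discarded, $(F_n,\phi_n,K_n\cap B)\to(F,\phi,K\cap B)$. Indeed, (P1) holds because $B$ is weakly closed, and (P2) is clear at interior points of $B$. For other $y\in B\cap\operatorname{dom}\psi$, (P2) follows by diagonalization, since $\psi(x^*+t(y-x^*))\to\psi(y)$ as $t\uparrow1$.

The truncated problems have solutions by Lemma 2. These converge to $x^*$ by (i), so they eventually lie in the interior of $B$. This proves (ii). The last assertion follows from (i) and Lemma 1. □

## 4. Characterization of Hadamard Well-Posedness

We now show that $(S_+)$ is also necessary. The following construction is the main step.

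**Proposition 1.** *Let $F$ satisfy (M) or (C), and suppose that $(S_+)$ fails. Then there are $f\in X^*$, weakly compact convex sets $K$ and $K_j$, and points $y_j$ such that:*

(i) *$\mathrm{GMVI}(F,f,K)$ has exactly one solution;*

(ii) *$\{y_j\}$ is LP approximating for this problem and has no norm convergent subsequence;*

(iii) *$\mathcal H(K_j,K)\to0$ and $y_j\in S(F,f,K_j)$.*

*Proof.* There are $x_n\rightharpoonup z$ and $u_n\in F(x_n)$ such that the vectors $h_n=x_n-z$ satisfy
$$\inf\|h_n\|>0,\qquad\limsup\langle u_n,h_n\rangle\le0.\tag{7}$$
A weakly null sequence bounded away from zero has a basic subsequence [20]. Its coefficient functionals are uniformly bounded, and they extend to $X$ with the same norms. We set aside the first two terms of such a subsequence, call them $d$ and $e$, and renumber the rest. This gives bounded biorthogonal sequences
$$d,e,h_1,h_2,\ldots\in X,\qquad d^*,e^*,h_1^*,h_2^*,\ldots\in X^*.$$
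Subsequences will always be taken in all indexed objects at once.

We shall find a subsequence, $a\in X$, $w\in\mathbf Rd$, $r>0$, $f\in X^*$, points $y_j$ and a bounded sequence $v_j\in F(y_j)$ with the following properties. Writing $g_j=w+h_j$ and $K=a+r\Delta$, with $\Delta$ as in (4), we have
$$S(F,f,K)=\{a\},\tag{8}$$
$$y_j-a-rg_j\to0,\qquad\langle v_j+f,g_j\rangle\to0,\qquad\langle v_j+f,g_i\rangle\ge0\quad(i\ne j).\tag{9}$$

Let us first check that this suffices. The functional $e^*$ vanishes on $\Delta$, so adding a multiple of it to $f$ preserves (8) and (9). We may therefore assume $\langle v_j+f,e\rangle\ge1$ for all $j$. Letting $i\to\infty$ in (9) gives $\langle v_j+f,w\rangle\ge0$. Consequently, for all $y\in K$,
$$\langle v_j+f,y_j-y\rangle\le\epsilon_j:=\|v_j+f\|\,\|y_j-a-rg_j\|+r|\langle v_j+f,g_j\rangle|,$$
and $\epsilon_j\to0$. Thus $\{y_j\}$ is LP approximating. It has no norm convergent subsequence, because $\{h_j\}$ has none. The sets $K_j=\operatorname{conv}(\{y_j\}\cup(K+\epsilon_je))$ are weakly compact and satisfy (iii).

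To obtain (8) and (9), we distinguish three cases.

**Case 1: $F$ satisfies (M).** Let $F$ be bounded by $L$ on $B(z,\rho)$. Monotonicity gives
$$\rho\|u_n\|\le\langle u_n,h_n\rangle+L(\|h_n\|+\rho),$$
so $\{u_n\}$ is bounded. For $p\in F(z)$ we have $\langle u_n,h_n\rangle\ge\langle p,h_n\rangle\to0$, so $\langle u_n,h_n\rangle\to0$. By Lemma 3, assume $|\langle u_j,h_i\rangle|\le2^{-i}$ for $i\ne j$. Take
$$a=z,\quad w=0,\quad r=1,\quad y_j=x_j,\quad v_j=u_j,\tag{10}$$
and $f=\sum2^{1-i}h_i^*$. Then (9) holds.

Let $u$ be a weak\* cluster point of $\{u_j\}$. For $y\in X$ and $v\in F(y)$,
$$0\le\langle u_j-v,h_j\rangle+\langle u_j-v,z-y\rangle.$$
Hence $\langle u-v,z-y\rangle\ge0$, and $u\in F(z)$ by maximality. Since $\langle u+f,h_i\rangle\ge2^{-i}$, every $x\in K\setminus\{z\}$ and $v\in F(x)$ satisfy
$$\langle v+f,x-z\rangle\ge\langle u+f,x-z\rangle>0.$$
This proves (8).

**Case 2: $F$ satisfies (C), and**
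$$\liminf\langle v_n,z_n-p\rangle\ge0\quad\text{whenever }z_n\rightharpoonup p\text{ and }v_n\in F(z_n).\tag{11}$$
Again $\{u_n\}$ is bounded, $\langle u_n,h_n\rangle\to0$, and we may assume $|\langle u_j,h_i\rangle|\le2^{-i}$ for $i\ne j$. Put
$$D_m=\Big\{\sum_{i\ge m}t_ih_i:\ t_i\ge0,\ \sum t_i\le1\Big\}.$$

We claim that for every norm compact $P\subset X$ and every $\delta>0$, the following holds for all large $m$:
$$\langle v,q\rangle\ge-\delta\quad\text{whenever }p\in P,\ t\in[0,1],\ q\in D_m,\ v\in F(p+tq).$$
Otherwise, along a subsequence, there are $p_m\to p$, $t_m\to t$, $q_m\in D_m$ and $v_m\in F(p_m+t_mq_m)$ with $\langle v_m,q_m\rangle<-\delta$. Here $q_m\rightharpoonup0$ and $\{v_m\}$ is bounded. If $t>0$, the points $z_m=p_m+t_mq_m$ violate (11). If $t=0$, then $z_m\to p$. By (C), a subsequence of $\{v_m\}$ then converges in norm, and along it $\langle v_m,q_m\rangle\to0$. This contradiction proves the claim.

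Choose $m_1<m_2<\cdots$ recursively, obtaining $m_j$ from the claim with $P=z+\sum_{i<j}[0,1]h_{m_i}$ and $\delta=4^{-j}/2$. After renumbering,
$$\langle v,q\rangle\ge-\tfrac124^{-j}\quad\text{whenever }p\in z+\sum_{i<j}[0,1]h_i,\ t\in[0,1],\ q\in D_j,\ v\in F(p+tq).\tag{12}$$
Make the choices (10), and put $f=\sum2^{-i}h_i^*$. Then (9) holds. Taking $p=z$, $t=0$ and $q=h_j$ in (12) gives $\langle v+f,h_j\rangle>0$ for $v\in F(z)$. So $z$ is a solution.

Suppose that $x=z+\sum t_ih_i\in K$ is a solution, with corresponding $v\in F(x)$, and that $T=\sum t_i>0$. For each $j$, put $q=T^{-1}\sum_{i\ge j}t_ih_i\in D_j$ and $p=x-Tq\in K$. Testing (1) at $p$ and using (12), we find
$$0\ge\langle v+f,Tq\rangle\ge-\tfrac124^{-j}T+2^{-j}t_j.$$
Thus $t_j\le2^{-j-1}T$. Summing over $j$ gives $T\le T/2$, which is impossible. This proves (8).

**Case 3: $F$ satisfies (C), and (11) fails.** Since $F$ is bounded on bounded sets, the sequence in (7) can be chosen with $\langle u_n,h_n\rangle\to-\gamma<0$. Let $R$ bound $\|d\|$ and all $\|h_n\|$, and let $L>0$ bound $F$ on $B(z,3R+1)$. Take $w=\tau d$, with $\tau\in(0,1]$ so small that
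$$\eta:=L\|w\|<\gamma/3.$$
Then $g_n=w+h_n\rightharpoonup w$ and $\Delta\subset B(0,2R)$.

*Step 1: a maximal configuration.* Consider quadruples $\Gamma=(a,r,N,c)$, where $a\in X$, $r\ge0$, $N\subset\mathbf N$ is infinite, and $c\in\mathbf R$. Call $\Gamma$ a *configuration* if there are $y_n\in X$ and $v_n\in F(y_n)$, for $n\in N$, such that
$$y_n-a-rg_n\to0,\qquad-\langle v_n,g_n\rangle\to c\qquad(n\to\infty,\ n\in N).\tag{13}$$
Say that a configuration $(a',r',N',c')$ *follows* $\Gamma$ if
$$r'\le r,\qquad a'-a\in(r-r')\Delta,\qquad N'\setminus N\text{ is finite}.$$
This relation is reflexive, and it is transitive because $\Delta$ is convex.

Since $x_n=(z-w)+g_n$, there is a configuration $\Gamma_0=(z-w,1,N_0,c_0)$ with $c_0\ge\gamma-\eta>2\eta$. If $\Gamma$ follows $\Gamma_0$, then
$$a+r\Delta\subset z-w+\Delta\subset B(z,3R),\tag{14}$$
and so $c\le2RL$. For such $\Gamma$, let $\sigma(\Gamma)<\infty$ be the supremum of $c'$ over all configurations that follow $\Gamma$.

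Recursively choose $\Gamma_{k+1}=(a_{k+1},r_{k+1},N_{k+1},c_{k+1})$ following $\Gamma_k$, with
$$c_{k+1}\ge\max\{c_k,\ \sigma(\Gamma_k)-2^{-k}\}.$$
Then $c_k\uparrow c$ and $r_k\downarrow r$. For $l\ge k$ we have $a_l-a_k\in(r_k-r_l)\Delta\subset(r_k-r)\Delta$. Hence $\{a_k\}$ converges in norm to some $a$, and $a-a_k\in(r_k-r)\Delta$.

Each set $N_0\cap\cdots\cap N_k$ is infinite. Choose increasing indices $n_k$ in these sets such that both errors in (13) for $\Gamma_k$ are less than $2^{-k}$ at $n=n_k$. With $N=\{n_k\}$, the quadruple $\Gamma=(a,r,N,c)$ is a configuration that follows every $\Gamma_k$. Therefore $\sigma(\Gamma)\le\sigma(\Gamma_k)\le c+2^{-k}$ for all $k$, and
$$\sigma(\Gamma)=c>2\eta.\tag{15}$$

Fix $y_n$ and $v_n$ as in (13) for this $\Gamma$. We have $r>0$. Otherwise $y_n\to a$, and by (C) a subsequence of $\{v_n\}$ converges in norm to some $v\in F(a)$. This gives $c=-\langle v,w\rangle\le\eta$, contrary to (15).

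*Step 2: a sparse subsequence.* Let $I\subset\mathbf N$ be finite and let $\delta>0$. We claim that, for all large $n\in N$,
$$-\langle v,g_n\rangle\le c+\delta\quad\text{whenever }v\in F\Big(a+\sum_{i\in I}t_ig_i+tg_n\Big),\ \ t_i,t\ge0,\ \ \sum_{i\in I} t_i+t\le r.$$
Otherwise there are violations along an infinite set $N'\subset N$ for which $t_i\to t_i'$, $t\to r'$ and $-\langle v,g_n\rangle\to c'\ge c+\delta$. Then $(a+\sum_{i\in I}t_i'g_i,\,r',N',c')$ is a configuration that follows $\Gamma$. This contradicts (15) and proves the claim.

By (14) and Lemma 3, we may thin $N$ so that $\|v_j\|\le L$ and $|\langle v_j,h_i\rangle|\le\eta$ for all distinct $i,j\in N$. Choose $m_1<m_2<\cdots$ in $N$, obtaining $m_j$ from the claim with $I=\{m_1,\dots,m_{j-1}\}$ and $\delta=2^{-j}$. After renumbering,
$$-\langle v,g_j\rangle\le c+2^{-j}\quad\text{whenever }v\in F\Big(a+\sum_{i\le j}t_ig_i\Big),\ \ t_i\ge0,\ \ \sum_{i\le j}t_i\le r.\tag{16}$$
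From now on $\Delta$ refers to this subsequence. It has only become smaller, so $K=a+r\Delta\subset B(z,3R)$.

*Step 3: proof of (8) and (9).* Put $f=(c/\tau)d^*+\sum2^{1-i}h_i^*$, so that
$$\langle f,w\rangle=c,\qquad\langle f,g_i\rangle=c+2^{1-i}.$$
For $i\ne j$ we have $\langle v_j+f,g_i\rangle\ge c-2\eta>0$. Together with (13), this gives (9). Moreover,
$$\langle v+f,w\rangle\ge c-\eta>0,\quad\forall x\in K,\ v\in F(x).\tag{17}$$
For $v\in F(a)$, inequality (16) gives $\langle v+f,g_j\rangle>0$ for all $j$. With (17), this shows that $a$ is a solution.

Let $x=a+sw+\sum t_ig_i$, where $s,t_i\ge0$ and $s+\sum t_i\le r$, be any solution, with corresponding $v\in F(x)$. Testing (1) at $x-sw$ and using (17), we get $s=0$. Testing at $x-t_jg_j$, we get
$$\langle v+f,g_j\rangle\le0\quad\text{whenever }t_j>0.\tag{18}$$
But $\langle v+f,g_j\rangle\to\langle v+f,w\rangle>0$, so only finitely many $t_j$ are positive. If $j$ were the last index with $t_j>0$, then (16) would give $\langle v+f,g_j\rangle\ge2^{-j}$, contrary to (18). Hence all $t_j$ vanish and $x=a$. This proves (8). □

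We can now state the main result.

**Theorem 3.** *Let $X$ be a real Banach space, and let $F:X\to2^{X^*}$ have nonempty values and satisfy (M) or (C). The following are equivalent:*

(i) *$F$ satisfies $(S_+)$.*

(ii) *For every convex pair $(\phi,K)$ with $K$ weakly compact, $\mathrm{GMVI}(F,\phi,K)$ is Hadamard well-posed if and only if it has a unique solution.*

(iii) *Statement (ii) holds for all continuous linear $\phi$.*

(iv) *Whenever $f\in X^*$, the sets $K$ and $K_n$ are weakly compact and convex, $S(F,f,K)=\{x^*\}$ and $\mathcal H(K_n,K)\to0$, every sequence $x_n\in S(F,f,K_n)$ converges to $x^*$.*

*Under (M), these are also equivalent to:*

(v) *For every admissible pair $(\phi,K)$, and thus for every convex pair if $X$ is reflexive, $\mathrm{GMVI}(F,\phi,K)$ is Hadamard well-posed if and only if it has a unique solution.*

*Proof.* By Theorems 1 and 2, (i) implies (ii), and under (M) it implies (v). In the situation of (iv), $(F,f,K_n)\to(F,f,K)$ and $\{x_n\}$ is bounded, so the same theorems show that (i) implies (iv). Clearly (v)⇒(ii)⇒(iii). If (i) fails, then Proposition 1 and Lemma 1(i) show that both (iii) and (iv) fail. □

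*Remark 2.* Continuous linear functionals are convex and uniformly continuous. By Remark 1, therefore, an operator allowed in [13, Theorem 4] satisfies the conclusion of that theorem for all $\phi$ and $K$ allowed there exactly when it satisfies $(S_+)$. In finite dimensions $(S_+)$ is automatic, and we recover that theorem without continuity of $\phi$.

For quasilinear differential operators the criterion takes an algebraic form.

**Corollary 1.** *Let $\Omega\subset\mathbf R^m$ be nonempty, bounded and open, let $1<p<\infty$, and let $X=W_0^{1,p}(\Omega)$. Let $A:\mathbf R^m\to\mathbf R^m$ and $b:\mathbf R\to\mathbf R$ be continuous, and suppose that for some $\alpha,C>0$,*
$$|A(\xi)|\le C(1+|\xi|^{p-1}),\qquad A(\xi)\cdot\xi\ge\alpha|\xi|^p-C,\qquad|b(s)|\le C(1+|s|^{p-1}).$$
*Then $F(x)=-\operatorname{div}A(\nabla x)+b(x)$ has property (ii) of Theorem 3 if and only if $A$ is strictly monotone.*

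*Proof.* The operator $F$ satisfies (C). The term $b(x)$ defines a compact operator, so it does not affect $(S_+)$. If $A$ is strictly monotone, then $(S_+)$ is classical under these growth conditions; see [14, 21].

For the converse we use the familiar oscillating sequence. Suppose that $(A(\xi+\zeta)-A(\xi-\zeta))\cdot\zeta\le0$ with $\zeta\ne0$. Choose a closed cube $Q\subset\Omega$ and $z\in C_c^\infty(\Omega)$ with $\nabla z=\xi$ on $Q$. Put
$$h_n(\omega)=\min\{n^{-1}\operatorname{dist}(n\zeta\cdot\omega,\mathbf Z),\ \operatorname{dist}(\omega,\mathbf R^m\setminus Q)\}.$$
These functions are uniformly Lipschitz and tend to zero uniformly. Their gradients take each of the values $\pm\zeta$ on a subset of $Q$ whose measure tends to $|Q|/2$. Hence $h_n\to0$ weakly but not in norm, while
$$\langle F(z+h_n),h_n\rangle\to\tfrac12|Q|\,(A(\xi+\zeta)-A(\xi-\zeta))\cdot\zeta\le0.$$
So $(S_+)$ fails, and Theorem 3 applies. □

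The following examples explain the hypotheses of Theorem 3.

*Example 1.* Let $X=\ell^2$ or $\ell^1$, let $F=0$, let $K$ be the closed unit ball, and let $\phi(x)=\sum2^{-i}|x_i|$. The only solution is $0$, and the unit vectors form an LP approximating sequence. In $\ell^2$, this contradicts [13, Theorem 4] as stated. In $\ell^1$, every operator satisfies $(S_+)$ by Schur's theorem, so weak compactness in (ii) cannot be replaced by boundedness.

*Example 2.* Under (C), statement (i) does not imply (v). Take $X=\mathbf R$, $F(x)=\exp(-x^2)$, $\phi=0$ and $K=[0,\infty)$. The only solution is $0$, and $x_n=n$ is LP approximating.

*Example 3.* Norm continuity in (C) cannot be weakened to demicontinuity, that is, norm-to-weak continuity. We construct a demicontinuous operator on $\ell^2$, bounded on bounded sets, that satisfies (iii) but not (i).

Let $\{e_n\}$ be the standard basis. Let $\beta\in C^1([0,\infty))$ be nonincreasing, with $\beta(0)=1$ and $\beta=0$ on $[1/4,\infty)$. Put $t_0=1$ and $t_n=t_{n-1}/(8n)$. Define diagonal operators $T_n$ by $T_ne_i=e_i/n$ for $i<n$ and $T_ne_i=e_i$ for $i\ge n$. For $n\ge1$, set
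$$\xi_n(x)=t_n^{-1}T_nx-e_n,\qquad W_n(x)=-t_n\beta(\|\xi_n(x)\|^2),\qquad\chi_n(x)=\max\{0,1-(n+1)\|x-e_n\|\},$$
and define
$$F(x)=x+\sum_n\nabla W_n(x)-\sum_n\chi_n(x)e_n.$$

The function $W_n$ is supported in $U_n=\{\|\xi_n\|\le1/2\}$, on which $t_n/2\le\|x\|\le t_{n-1}/4$. The function $\chi_n$ is supported in $V_n=B(e_n,1/(n+1))$. These sets are pairwise disjoint, and they form a locally finite family away from $0$. The gradients
$$\nabla W_n(x)=2|\beta'(\|\xi_n(x)\|^2)|\,T_n\xi_n(x)$$
are uniformly bounded, and their $i$th coordinates are at most $\sup|\beta'|/n$ in modulus for $i<n$. Hence $F-I$ has bounded range, and $F$ is continuous away from $0$ and demicontinuous at $0$. Since $F(e_n)=0$, condition $(S_+)$ fails.

Now let $\phi$ be convex and Lipschitz, and let $K$ be closed and convex. Suppose that $\mathrm{GMVI}(F,\phi,K)$ has a unique solution but is not Hadamard well-posed. LP approximating sequences are bounded because $F-I$ has bounded range, and their norm cluster points are solutions. So there is such a sequence with $x_k\rightharpoonup z\in K$ and $\inf\|x_k-z\|>0$. Taking $y=z$ in (2) gives $\limsup\langle F(x_k),x_k-z\rangle\le0$. It follows that
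$$\limsup\langle F(x_k)-x_k,x_k-z\rangle<0.\tag{19}$$

Inequality (19) excludes any subsequence lying outside all the $U_n$ and $V_n$, or inside a single $V_n$. It also excludes a subsequence inside a single $U_n$, because
$$\langle T_n\xi_n(x_k),x_k-z\rangle=t_n^{-1}\|T_n(x_k-z)\|^2+o(1).$$
A subsequence running through distinct sets $U_n$ would converge in norm. We may therefore assume $x_k\in V_{n_k}$ with $n_k\to\infty$.

Then $z=0$ and $\langle F(x_k),x_k\rangle=1-\chi_{n_k}(x_k)+o(1)$. This forces $\chi_{n_k}(x_k)\to1$, so $F(x_k)\to0$. By (2), $0$ minimizes $\phi$ on $K$ and $\phi(x_k)\to\phi(0)$. As $F(0)=0$, the point $0$ is a solution.

The function $E=\frac12\|\cdot\|^2+\sum W_n$ is weakly lower semicontinuous, since each term is and the series converges uniformly. So the coercive function $E+\phi$ attains its minimum on $K$ at some $\bar x$. Choose $y_k\in K$ with $y_k-x_k\to0$, and write $s_k=t_{n_k}$. Then $\xi_{n_k}(s_ky_k)\to0$, and by convexity
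$$(E+\phi)(s_ky_k)-\phi(0)\le s_k(-1+o(1)).$$
Thus $E(\bar x)<0$, so $\bar x$ lies in some $U_n$. There $F=\nabla E$, and so $\bar x\ne0$ is a second solution. This contradiction shows that $F$ satisfies (iii).

## 5. Concluding Remarks

Theorem 3 replaces [13, Theorem 4] by a necessary and sufficient condition on the operator. In the monotone case it needs neither compact values of $F$ nor continuity of $\phi$, and reflexivity is replaced by bounded weak compactness of $K$. On weakly compact sets, monotonicity can be replaced by hypothesis (C).

The results also give an alternative for operators satisfying (M) or (C). If $(S_+)$ holds, uniquely solvable problems are stable under the simultaneous perturbations of $F$, $\phi$ and $K$ described in Theorems 1 and 2. If it fails, some uniquely solvable problem with linear $\phi$ is unstable under Hausdorff perturbations of $K$ alone.
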